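\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\hl}{\ensuremath{\mathrm{Hyper^2LTL}}}
\newcommand{\hlmm}{\ensuremath{\mathrm{Hyper^2LTL_{mm}}}}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\range}{\mathfrak{R}}
\newcommand{\dec}{\mathit{dec}}

\title{A Short Proof for the Complexity of Second-order HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Frenkel, Regaud, and Zimmermann: satisfiability, finite-state satisfiability, and model-checking for second-order HyperLTL are polynomial-time equivalent to truth in third-order arithmetic, under both standard and closed-world semantics. A single reduction, which uses one atomic proposition, yields all six lower bounds.

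Adding a fixed one-line guard to its set quantifiers also yields the lower bounds for the fragments that quantify only over minimal sets, or only over maximal sets.
\end{abstract}

\section{Introduction}

HyperLTL~\cite{CFKMRS} compares executions of a system by quantifying over traces. Some properties, such as common knowledge, call for quantifiers over \emph{sets} of traces. Beutner et al.~\cite{BFFM} added these and obtained second-order HyperLTL, or \hl. Frenkel, Regaud, and Zimmermann~\cite{FRZ} (see also the conference version~\cite{FZ25}) proved that its satisfiability, finite-state satisfiability, and model-checking problems are all equivalent to truth in third-order arithmetic.

The reason is easy to state. A trace over one proposition is a subset of $\nats$, so a set of traces is a set of subsets of $\nats$. For a lower bound, however, one has to supply addition and multiplication, and make sure that no subset of $\nats$ is missing. The proof in~\cite{FRZ} uses a separate temporal construction for each task, with its own propositions and its own kinds of traces. We show that both tasks can be handled almost entirely within arithmetic, before any trace is introduced.

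\subsection{Our Contributions}

We reprove the equivalence for all three problems and both semantics (Theorem~\ref{thm:main}). This covers Theorems~4.2, 4.4, and~5.1 of~\cite{FRZ} and their closed-world corollaries. The proof relies on no earlier result about hyperlogics.

For the lower bound, we eliminate addition and multiplication by using one formula for iteration twice. What remains speaks only about order and membership, and translates into \hl{} symbol by symbol. The same translation, applied to a comprehension axiom, forces a model with two simple closure properties to contain every trace. For the upper bound, we code traces bijectively by sets of numbers, so that the quantifier prefix can be copied.

The reduction also gives the lower bounds of~\cite[Theorem~6.3]{FRZ} for guarded set quantifiers (Theorem~\ref{thm:mm}). We do not revisit the upper bounds for guarded quantifiers, nor the separate results of~\cite{FRZ} on least fixed points. Table~\ref{tab} compares the proofs.

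\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs.}\label{tab}
\medskip
\begin{tabular}{p{3.3cm}p{5.7cm}p{5.5cm}}
\toprule
Task & In \cite{FRZ} & Here\\
\midrule
Defining $+$ and $\cdot$ & a sentence with five propositions, imported from \cite[Lemma~5.5]{FKTZ} & formula~\eqref{eq:it}\\[2pt]
Obtaining all sets & a construction with four more propositions and three types of traces & the closure conditions~\eqref{eq:rich} and the axiom~\eqref{eq:comp}\\[2pt]
Coding traces & Cantor pairing and well-formedness predicates & a bijection\\[2pt]
Guarded quantifiers & a second reduction, with five lemmas & the same reduction, with a fixed guard\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:arith} constructs the reduction, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:mm} treats guarded quantifiers, and Section~\ref{sec:rel} records the origins of the ideas we use.

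\section{Preliminaries}\label{sec:prel}

The definitions are those of~\cite{FRZ}. Given a nonempty finite set $\ap$ of propositions, a \emph{trace} is an element of $(2^{\ap})^\omega$. A \emph{finite transition system} is a finite nonempty directed graph in which every vertex has a successor, with a set of initial vertices and a labeling of the vertices by subsets of $\ap$. Its traces are the label sequences of the infinite paths that start in initial vertices.

\subsection{\hl}

Formulas are generated by
\begin{align*}
\varphi &::= \exists X.\,\varphi \mid \forall X.\,\varphi \mid \exists\pi\in X.\,\varphi \mid \forall\pi\in X.\,\varphi \mid \psi,\\
\psi &::= p_\pi \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \psi\U\psi,
\end{align*}
where $p\in\ap$, $\pi$ is a trace variable, and $X$ is a set variable. The size of a formula is the number of its distinct subformulas. Two set variables $X_a$ and $X_d$ are reserved and never bound. A \emph{sentence} has no other free variables.

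The quantifier-free part is evaluated at position~$0$. At position $i$, the atom $p_\pi$ holds if $p$ belongs to the $i$-th letter of the trace assigned to $\pi$. The formula $\X\psi$ holds at $i$ if $\psi$ holds at $i+1$, and $\psi\U\psi'$ holds at $i$ if $\psi'$ holds at some $j\ge i$ and $\psi$ holds at $i,\dots,j-1$. The other Boolean connectives and the operators $\mathbf{F}$ (eventually) and $\mathbf{G}$ (always) are abbreviations.

To evaluate a sentence on a set $T$ of traces, assign $T$ to $X_d$ and $(2^{\ap})^\omega$ to $X_a$. A quantifier $Q\pi\in X$ ranges over the set assigned to $X$. A quantifier $QX$ ranges over the subsets of the \emph{world}
\[
W=\begin{cases}(2^{\ap})^\omega&\text{under \emph{standard semantics},}\\ T&\text{under \emph{closed-world semantics}.}\end{cases}
\]
Closed-world semantics applies only to $X_a$-free sentences. If the sentence is true, $T$ is a \emph{model} of it. A transition system satisfies a sentence if its set of traces is a model.

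\subsection{Problem Statement}

\emph{Satisfiability} asks whether a given sentence has a model. \emph{Finite-state satisfiability} asks whether some finite transition system satisfies it. \emph{Model-checking} asks whether a given finite transition system does. All our reductions are polynomial-time many-one reductions.

\subsection{Arithmetic}

Third-order arithmetic has variables $x,y,\dots$ for natural numbers, $Y,Z,\dots$ for subsets of $\nats$, and $\cX,\cY,\dots$ for sets of subsets of $\nats$. Its formulas are strings built from atoms over $(+,\cdot,<,\in)$ with $\neg$, $\vee$, and $\exists$, and we use the customary abbreviations. \emph{Truth in third-order arithmetic} asks whether a given sentence holds in the natural numbers.

An \emph{order formula} is a formula without $+$ and $\cdot$, so its atoms have the forms $x<y$, $x\in Y$, and $Y\in\cY$. Equality of numbers, the constant $0$, and the successor function $u\mapsto u+1$ are first-order definable from $<$, so we may use them in order formulas.

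\section{Arithmetic in \hl}\label{sec:arith}

In this section, we turn a sentence $\varphi$ of third-order arithmetic into a \hl{} sentence that has no model if $\varphi$ is false, and whose only model is the set of all traces if $\varphi$ is true.

\subsection{Eliminating Addition and Multiplication}

Addition iterates the successor function, and multiplication iterates addition. An iteration is described by the pairs (number of steps, current value). If the value is never smaller than the number of steps, then unordered pairs suffice, and these are subsets of $\nats$. We write $\{u,v\}\in\cX$ for the order formula
\[
\exists Z.\ Z\in\cX\wedge\forall w.\,\bigl(w\in Z\leftrightarrow(w=u\vee w=v)\bigr),
\]
and $\{u\}\in\cX$ for $\{u,u\}\in\cX$.

\begin{lem}\label{lem:order}
Every sentence of third-order arithmetic can be transformed in polynomial time into an order sentence with the same truth value.
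\end{lem}

\begin{proof}
Let $f\colon\nats\to\nats$ satisfy $f(v)>v$ for all $v$, and let its graph be defined by an order formula, possibly with parameters. We claim that $z=f^y(s)$ is defined by the order formula
\begin{equation}\label{eq:it}
y\le z\ \wedge\ \forall\cX.\,\bigl(\mathit{closed}(\cX)\to\{y,z\}\in\cX\bigr),
\end{equation}
where
\[
\mathit{closed}(\cX)\ =\ \{0,s\}\in\cX\ \wedge\ \forall u\,\forall v.\,\bigl((u\le v\wedge\{u,v\}\in\cX)\to\{u+1,f(v)\}\in\cX\bigr).
\]
Let $\cO=\{\{n,f^n(s)\}\mid n\in\nats\}$. As $n\le f^n(s)$, comparing minima and maxima shows that, for $u\le v$, we have $\{u,v\}\in\cO$ if and only if $v=f^u(s)$. Hence $\cO$ is closed. By induction on $n$, every closed $\cX$ includes $\cO$. So \eqref{eq:it} says that $y\le z$ and $\{y,z\}\in\cO$, that is, $z=f^y(s)$.

Taking $f(v)=v+1$ and $s=x$ defines $z=x+y$. We may then take $f(v)=v+x$ and $s=0$, which defines $z=x\cdot y$ for $x>0$. For $x=0$, the product is defined by $z=0$.

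Given a sentence, name the values of its compound terms by fresh quantified variables, so that $+$ and $\cdot$ occur only in equations $z=x+y$ and $z=x\cdot y$. Then substitute the two fixed definitions.
\end{proof}

\subsection{Translating Order Formulas}

Let $\ap=\{p\}$. We identify a trace with an infinite binary word, and with the set of positions at which $p$ holds. Thus $2^\nats$ is the set of all traces. Prepending a letter to a trace $t$ gives the traces $0t$ and $1t$, and we use the shorthands
\[
(\pi'=0\pi)\ =\ \neg p_{\pi'}\wedge\G(p_\pi\leftrightarrow\X p_{\pi'}),
\qquad
(\pi'=1\pi)\ =\ p_{\pi'}\wedge\G(p_\pi\leftrightarrow\X p_{\pi'}).
\]
Call $T\subseteq2^\nats$ \emph{rich} if it contains $0^\omega$ and, with each $t$, also $0t$ and $1t$. A rich set contains every finite subset of $\nats$. Richness is expressed by
\begin{equation}\label{eq:rich}
\rho\ =\ (\exists\pi\in X_d.\ \G\neg p_\pi)\ \wedge\ \forall\pi\in X_d.\,\exists\pi_0\in X_d.\,\exists\pi_1\in X_d.\ (\pi_0=0\pi)\wedge(\pi_1=1\pi).
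\end{equation}

Relative to $T$, we let a set $S$ of traces represent
\[
\dec(S)=\{t\in T\mid 1t\in S\}.
\]
The leading letter lets us work with nonempty sets $S$ only. This matters for prenex form, since $(\exists\pi\in X.\,\alpha)\vee\beta$ and $\exists\pi\in X.\,(\alpha\vee\beta)$ may differ when $X$ is empty.

To treat both semantics at once, write $T\models_\range\varphi$ if $\varphi$ holds on $T$ when all set quantifiers range over the collection $\range$ of sets of traces. Call $\range$ \emph{suitable} for $T$ if
\begin{description}
\item[(S1)] $\range$ and all its members are nonempty, and
\item[(S2)] if $T$ is rich, then every subset of $T$ equals $\dec(S)$ for some $S\in\range$.
\end{description}

\begin{lem}\label{lem:core}
From a sentence $\varphi$ of third-order arithmetic one can compute in polynomial time an $X_a$-free \hl{} sentence $\varphi^\circ$ over $\{p\}$, beginning with $\exists\pi\in X_d$, such that for every nonempty $T\subseteq2^\nats$ and every $\range$ suitable for $T$,
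\[
T\models_\range\varphi^\circ\quad\text{if and only if}\quad T=2^\nats\text{ and $\varphi$ is true.}
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:order}, we may assume that $\varphi$ is an order sentence. For the moment, we allow Boolean connectives in front of quantifiers. Define a translation $h$ of order formulas that commutes with $\neg$ and $\vee$ by
\begin{align*}
h(x<y)&=\F(p_{\pi_x}\wedge\X\F p_{\pi_y}),\\
h(x\in Y)&=\F(p_{\pi_x}\wedge p_{\pi_Y}),\\
h(Y\in\cY)&=\exists\pi\in X_\cY.\ (\pi=1\pi_Y),\\
h(\exists x.\,\alpha)&=\exists\pi_x\in X_d.\ \bigl((\neg p_{\pi_x})\U(p_{\pi_x}\wedge\X\G\neg p_{\pi_x})\bigr)\wedge h(\alpha),\\
h(\exists Y.\,\alpha)&=\exists\pi_Y\in X_d.\ h(\alpha),\\
h(\exists\cY.\,\alpha)&=\exists X_\cY.\ h(\alpha).
\end{align*}

Let $T$ be rich. Say that an order formula holds \emph{over $T$} if it holds when its three sorts of variables range over $\nats$, over $T$, and over the subsets of $T$, respectively. For order sentences $\alpha$, we claim that
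\[
T\models_\range h(\alpha)\quad\text{if and only if}\quad\alpha\text{ holds over }T.
\]
This follows by induction over formulas, with free variables matched by $\pi_x=\{x\}$, $\pi_Y=Y$, and $\dec(X_\cY)=\cY$. The first two atoms are immediate, and the third is the definition of $\dec$. For $\exists x$, the until formula says that $\pi_x$ is a singleton, and $T$ contains all singletons. For $\exists Y$, both sides range over $T$. For $\exists\cY$, the map $\dec$ sends $\range$ onto the subsets of $T$, by (S2).

Now consider the comprehension axiom
\begin{equation}\label{eq:comp}
\chi\ =\ \forall\cX.\,\exists Y.\,\forall x.\ (x\in Y\leftrightarrow\{x\}\in\cX).
\end{equation}
It holds over $2^\nats$. Conversely, suppose that it holds over a rich $T$, and let $A\subseteq\nats$. Then $\cX=\{\{n\}\mid n\in A\}$ is a subset of $T$, and the only possible witness is $Y=A$. So $A\in T$, and therefore $T=2^\nats$.

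Consequently, $T\models_\range\rho\wedge h(\chi\wedge\varphi)$ if and only if $T=2^\nats$ and $\varphi$ is true. Obtain $\varphi^\circ$ from this formula by renaming bound variables apart and moving the quantifiers to the front, starting with the first quantifier of $\rho$. This takes polynomial time. It preserves the truth value because every quantifier has a nonempty range, by $T\neq\emptyset$ and (S1).
\end{proof}

\begin{cor}\label{cor:red}
From a sentence $\varphi$ of third-order arithmetic one can compute in polynomial time an $X_a$-free \hl{} sentence $\varphi^*$ over $\{p\}$ with the following property under both semantics. If $\varphi$ is true, then $2^\nats$ is the only model of $\varphi^*$. Otherwise, $\varphi^*$ has no model.
\end{cor}

\begin{proof}
In $\varphi^\circ$, replace each $\exists X$ by $\exists X.\,\exists\pi\in X$ and each $\forall X$ by $\forall X.\,\forall\pi\in X$, with a fresh $\pi$ each time. The empty set is not a model, because the sentence begins with $\exists\pi\in X_d$.

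Let $T\neq\emptyset$. The added quantifiers restrict the set quantifiers to the collection $\range$ of nonempty subsets of the world $W\supseteq T$. This collection satisfies (S1). If $T$ is rich and $A\subseteq T$, then
\[
S=\{1t\mid t\in A\}\cup\{0t\mid t\in T\setminus A\}
\]
is a nonempty subset of $T$ with $\dec(S)=A$. So (S2) holds as well, and Lemma~\ref{lem:core} applies.
\end{proof}

\section{The Complexity of Satisfiability and Model-Checking}\label{sec:main}

Corollary~\ref{cor:red} gives all lower bounds at once. For the upper bounds, we write down the semantics in arithmetic.

\begin{thm}\label{thm:main}
Under standard and under closed-world semantics, \hl{} satisfiability, finite-state satisfiability, and model-checking are polynomial-time equivalent to truth in third-order arithmetic. The lower bounds hold for $X_a$-free sentences with one proposition and, in the case of model-checking, for a fixed transition system with two vertices.
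\end{thm}

\begin{proof}
\emph{Lower bounds.}
Let $\mathfrak{T}$ have two vertices labeled $\emptyset$ and $\{p\}$, both initial, and all four edges. Its set of traces is $2^\nats$. By Corollary~\ref{cor:red}, $\mathfrak{T}$ satisfies $\varphi^*$ if $\varphi$ is true, and $\varphi^*$ has no model if $\varphi$ is false. So $\varphi\mapsto\varphi^*$ is a reduction to both satisfiability problems, and $\varphi\mapsto(\mathfrak{T},\varphi^*)$ is a reduction to model-checking.

\medskip\noindent\emph{Upper bound for satisfiability.}
Let $\ap=\{0,\dots,k-1\}$. The map
\[
t\ \mapsto\ \{ki+p\mid i\in\nats,\ p\in t(i)\}
\]
is a bijection from traces to subsets of $\nats$. Through it, we represent each trace variable $\pi$ by a second-order variable $Y_\pi$ and each set variable $X$ by a third-order variable $\cY_X$. Write $\cD$ for $\cY_{X_d}$.

Let $\varphi$ be a \hl{} sentence with quantifier-free part $\psi$. For each distinct subformula $\theta$ of $\psi$, take a second-order variable $Z_\theta$ and define $\delta_\theta(i)$ by
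\begin{align*}
\delta_{p_\pi}(i)&=(ki+p\in Y_\pi),\\
\delta_{\neg\theta}(i)&=(i\notin Z_\theta),\\
\delta_{\theta\vee\theta'}(i)&=(i\in Z_\theta\vee i\in Z_{\theta'}),\\
\delta_{\X\theta}(i)&=(i+1\in Z_\theta),\\
\delta_{\theta\U\theta'}(i)&=\exists j\ge i.\ \bigl(j\in Z_{\theta'}\wedge\forall\ell.\,(i\le\ell<j\to\ell\in Z_\theta)\bigr).
\end{align*}
By induction on $\theta$, the conditions $\forall i.\,(i\in Z_\theta\leftrightarrow\delta_\theta(i))$ have exactly one solution, in which $Z_\theta$ is the set of positions where $\theta$ holds. So $\psi$ is expressed by
\[
\exists(Z_\theta)_\theta.\ \ 0\in Z_\psi\wedge\bigwedge\nolimits_\theta\forall i.\,(i\in Z_\theta\leftrightarrow\delta_\theta(i)).
\]
In front of this formula, copy the quantifier prefix of $\varphi$:
\begin{itemize}
\item $Q\pi\in X$ becomes $QY_\pi\in\cY_X$, or simply $QY_\pi$ if $X=X_a$.
\item $QX$ becomes $Q\cY_X$ under standard semantics, and $Q\cY_X\subseteq\cD$ under closed-world semantics.
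\end{itemize}
Corresponding quantifiers have the same range up to the bijection. Hence the resulting formula $\mu_\varphi(\cD)$ says that $\cD$ codes a model of $\varphi$. Thus $\varphi$ is satisfiable if and only if $\exists\cD.\,\mu_\varphi(\cD)$ is true.

\medskip\noindent\emph{Upper bounds for the other two problems.}
A number $n$ and sets $I,E,L\subseteq\nats$ describe a labeled graph on $\{0,\dots,n-1\}$. A vertex $v$ is initial if $v\in I$, has an edge to the vertex $w$ if $nv+w\in E$, and carries $p<k$ if $kv+p\in L$. Up to isomorphism, the finite transition systems are exactly the graphs described by tuples that satisfy
\[
\sigma\ =\ n>0\wedge\forall v<n.\,\exists w<n.\ nv+w\in E.
\]
A set $Y$ codes a trace of this system if and only if the following formula $\tau(Y)$ holds:
\begin{align*}
\exists R.\ &(\exists v<n.\ v\in I\wedge v\in R)\ \wedge\ \forall i\,\forall v<n.\ \Bigl(ni+v\in R\to{}\\
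&\quad\bigl(\forall p<k.\ (ki+p\in Y\leftrightarrow kv+p\in L)\bigr)\wedge
\bigl(\exists w<n.\ nv+w\in E\wedge n(i+1)+w\in R\bigr)\Bigr).
\end{align*}
Indeed, a path $v_0v_1\cdots$ from an initial vertex whose trace is coded by $Y$ gives the witness $R=\{ni+v_i\mid i\in\nats\}$. Conversely, a witness $R$ lets us choose an initial $v_0$ and then successors $v_1,v_2,\dots$ with $ni+v_i\in R$ for all $i$, and $Y$ codes the trace of this path.

Therefore, $\varphi$ is finite-state satisfiable if and only if
\[
\exists n\,\exists I\,\exists E\,\exists L\,\exists\cD.\ \ \sigma\wedge\bigl(\forall Y.\,(Y\in\cD\leftrightarrow\tau(Y))\bigr)\wedge\mu_\varphi(\cD)
\]
is true. For model-checking, replace $\sigma$ by a formula that specifies $n$ and lists the elements of $I$, $E$, and $L$ for the given system. These numbers are at most $n(n+k)$, so they can be defined by counting up from $0$. All three sentences are computable in polynomial time.
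\end{proof}

The theorem holds whether $\ap$ is listed in the input or is any fixed nonempty set. Indeed, under either semantics, a sentence that mentions only $p$ has the same truth value on $T$ as on the projection of $T$ to $\{p\}$, because the subsets of a projection are exactly the projections of subsets.

\section{\hlmm}\label{sec:mm}

In the fragment \hlmm~\cite{BFFM,FRZ}, every set quantifier has the form $Q(X,\min,\gamma)$ or $Q(X,\max,\gamma)$, where the formula $\gamma$ is called the \emph{guard}. Such a quantifier ranges over the sets that are minimal, respectively maximal, under inclusion among the subsets of the world $W$ that satisfy $\gamma$ when assigned to $X$. By Lemma~\ref{lem:core}, a lower bound only requires a guard for which this range is suitable.

\begin{thm}\label{thm:mm}
Under both semantics, truth in third-order arithmetic reduces in polynomial time to \hlmm{} satisfiability, finite-state satisfiability, and model-checking. This holds for $X_a$-free sentences over $\ap=\{p\}$ that use only $\min$, and also for those that use only $\max$.
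\end{thm}

\begin{proof}
The \emph{blocks} $\{0t,1t\}$, for $t\in2^\nats$, partition the set of all traces. Consider the guards
\begin{align*}
\gamma_{\min}&=\forall\pi\in X_d.\ \exists\pi'\in X.\ \X\G(p_\pi\leftrightarrow p_{\pi'}),\\
\gamma_{\max}&=\forall\pi\in X.\ \forall\pi'\in X.\ \bigl(\X\G(p_\pi\leftrightarrow p_{\pi'})\bigr)\to(p_\pi\leftrightarrow p_{\pi'}).
\end{align*}
On a set $T$, the first says that $X$ meets every block that meets $T$. The second says that $X$ contains at most one trace from each block. Fix $m\in\{\min,\max\}$ and replace each set quantifier $QX$ of $\varphi^\circ$ by $Q(X,m,\gamma_m)$. As before, the empty set is not a model.

Let $T\ne\emptyset$. Put $B=T$ if $m=\min$, and $B=W$ if $m=\max$. In both cases, the guarded quantifiers range over the subsets of $W$ that consist of exactly one trace from each block meeting $B$. Since $\emptyset\ne T\subseteq B\subseteq W$, such sets exist and are nonempty, which is (S1). For (S2), let $T$ be rich and $A\subseteq T$. Choose $1t$ for $t\in A$ and $0t$ for $t\in T\setminus A$. These traces lie in $T$. From each other block meeting $B$, choose any member of $W$. The resulting set $S$ is in the range and has $\dec(S)=A$.

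By Lemma~\ref{lem:core}, the guarded sentence has the single model $2^\nats$ if $\varphi$ is true, and no model otherwise. The three reductions follow as in Theorem~\ref{thm:main}.
\end{proof}

\section{Related Work}\label{sec:rel}

The complexity classifications above are due to Frenkel, Regaud, and Zimmermann~\cite{FZ25,RZ25,FRZ}, and several elements of our proof come from their work. These are the reading of traces as sets and of numbers as singletons, the clauses of $h$ for numbers and sets of numbers, and the overall plan of the upper bound. The idea of recovering a subset of $\nats$ from a set of traces that encode single numbers is also theirs~\cite[Theorem~3.4]{FRZ}, and builds on Finkbeiner and Zimmermann~\cite{FiZ17}. Axiom~\eqref{eq:comp} is a compact form of it. Representing a set by marked traces, so that the solutions of a guard are incomparable, appears in~\cite[Section~6]{FRZ}, and markers at the first position appear in~\cite{RZ24}. Unlike the guards in~\cite{FRZ}, ours do not have to enforce uncountability and contain no set quantifiers. The sets $Z_\theta$ are a version of the expansions used in~\cite{FKTZ,FRZ}.

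Fortin et al.~\cite{FKTZ} implement addition and multiplication in plain HyperLTL, where set quantifiers are unavailable. With such quantifiers, one can use Dedekind's method of taking the least closed set~\cite{Ded}, and Lemma~\ref{lem:order} should be regarded as folklore. The representation of relations in monadic third-order logic, for instance by unordered pairs, has been studied by Hazen~\cite{Haz} and by Holmes~\cite{Hol}, who also reports unpublished work of Henrard.

L\"uck~\cite{Luck} earlier proved equivalence with third-order arithmetic for LTL with team semantics and Boolean negation. His proof for satisfiability also defines the set of all traces. Regaud and Zimmermann~\cite{RZ24} transfer the classification from \hl{} to $\mathrm{HyperQPTL}^+$.

\section{Conclusion}

The lower bounds for \hl{} follow from one formula for iteration, two closure conditions, one comprehension axiom, and a direct translation of order and membership. The argument uses only the properties (S1) and (S2) of set quantification. This is why it applies to standard semantics, to closed-world semantics, and to quantification over minimal or maximal sets alike.

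\end{document}
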